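\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\col}{col}

\title{An Averaging Proof of Convergence for\\
Signal-Comparison-Based Distributed Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ke, Lu, Zhao and Zhang showed that a sensor network can estimate a parameter
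consistently while its average data rate tends to zero. This paper gives a shorter
proof of their convergence theorem. An explicit change of variables replaces the gain
matrix of the error system by its moving average, up to a summable remainder, and keeps
the noise a martingale difference. The moving average is positive definite, so almost
sure convergence follows from one application of the Robbins--Siegmund theorem. The
same recursion gives mean square convergence by dominated convergence. After rescaling,
it gives the almost sure convergence rates, with the original exponents and smaller
logarithmic factors. The data rate bounds and the trade-off between accuracy and
communication are also recovered.
\end{abstract}

\section{Introduction}

In distributed estimation, sensors that cannot identify a parameter alone do so by
exchanging messages. Each message uses bandwidth and energy, so one would like to know
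how few bits suffice.

Several ways of saving bits have been studied. Kar et al.\ \cite{KMR} prove convergence
of consensus+innovations algorithms with quantizers that have infinitely many levels.
Xie and Li \cite{XL} and Sayin and Kozat \cite{SK} use finitely many levels and obtain
bounded mean square errors. He et al.\ \cite{HXWJ} let the frequency of transmission
decay, with real-valued messages. Ke et al.\ \cite{KLZZ} combine one-bit messages with a
random trigger in their signal-comparison (SC) based algorithm. Their main result is
that its estimates converge almost surely, in mean square, and at a polynomial rate
\cite[Theorems 4.1, 4.5 and 4.8]{KLZZ}, even when the average data rate vanishes.

Later papers treat related one-bit algorithms without the trigger. Wang et al.\
\cite{WGZZ} project onto a known compact set and prove mean square convergence by
iterating Lyapunov inequalities over a window. Ke, Wang and Zhang \cite{KWZ} obtain
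almost sure rates for a privacy-preserving algorithm whose measurement matrices have
constant means. Their appendix has further lemmas on linear recursions, with which we do
not attempt a detailed comparison. For the theorem considered here, the only earlier
proof we know is that of \cite{KLZZ}.

The difficulty is that one step of the algorithm need not reduce the error in every
direction. Only one coordinate is communicated at a time, and the observations are
informative only over a window. Meanwhile the error moves within the window, and the
gains depend on it. In \cite{KLZZ}, the errors within a window are compared by
telescoping, and each resulting martingale sum is estimated separately. Mean square
convergence is then obtained from uniform integrability, through a logarithmic moment.
For the rate, the window comparison is repeated with weights and combined with a
stopping argument.

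We remove the windows before doing any probability, by one matrix identity. The device
is a near-identity change of variables, which is classical in averaging theory; see Bai
et al.\ \cite{BFS} for discrete-time adaptive systems. Perturbed Lyapunov functions
\cite{KY} and the construction of strict Lyapunov functions under persistent excitation
\cite{MM} rest on the same idea. Deriving rates by applying the Robbins--Siegmund
theorem \cite{RS} to a weighted error is also known \cite{KV,LY,SGD}. From \cite{KLZZ}
we keep the linear form of the error system, and the idea of proving a rough rate before
the final one. Our Lemma~\ref{lem:gap} is the eigenvalue bound that \cite{KLZZ} takes
from Xie and Guo \cite[Lemma 5.4]{XG}, and we prove it directly. The paper contributes
the following.

\begin{enumerate}
\item Almost sure convergence is reduced to a one-step inequality, under the general
step-size conditions of \cite{KLZZ}. No martingale sum over windows has to be estimated.
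\item Mean square convergence follows from the same inequality. It uses a bound on the
second moments of the noise, in place of the higher moments used in \cite{KLZZ}.
Remark~\ref{rem:moment} explains why a moment bound must be read into the original
statement.
\item The three cases of the convergence rate, and the data rate bounds, follow from one
short lemma. The Robbins--Siegmund theorem is the only martingale limit theorem used in
the paper, and no result of \cite{KLZZ} is assumed.
\end{enumerate}

Section~\ref{sec:prob} states the model. Section~\ref{sec:avg} recalls the algorithm and
constructs the averaged error system. Section~\ref{sec:conv} proves convergence and its
rate. Sections~\ref{sec:cost} and~\ref{sec:trade} deduce the communication cost and the
trade-off, and Section~\ref{sec:concl} concludes. Three lemmas are collected in
Appendix~\ref{app}.

\subsection*{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, $\norm{\cdot}_1$
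for the $\ell_1$ norm, and $\col\{v_i\}$ for the vector obtained by stacking
$v_1,\dots,v_N$. Symmetric matrices are compared in the semidefinite order. Given a
filtration $\{\cF_k\}$, put $\E_k=\E[\,\cdot\mid\cF_k]$, in the generalized sense when
the argument is only conditionally integrable. A sequence is \emph{predictable} if its
$k$th term is $\cF_{k-1}$-measurable. Relations between random variables hold almost
surely (a.s.). The letter $K$ denotes a deterministic constant that may change between
occurrences. The constant in $O(\cdot)$ may depend on the sample path.

\section{Problem formulation}\label{sec:prob}

The setting is that of \cite{KLZZ}.

\subsection{Graph preliminaries}
The sensors $\cV=\{1,\dots,N\}$, $N\ge2$, are the vertices of an undirected graph with
weights $a_{ij}=a_{ji}\ge0$. Let $\cE$ be the set of ordered pairs $(i,j)$ with
$a_{ij}>0$, and let $\cN_i=\{j:(i,j)\in\cE\}$. The Laplacian $\cL$ is the symmetric
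matrix with $x^\top\cL x=\frac12\sum_{(i,j)\in\cE}a_{ij}(x_i-x_j)^2$. Its second
smallest eigenvalue is denoted by $\lambda_2$.

\subsection{Problem statement}
At time $k\ge1$, sensor $i$ measures
\[
y_{i,k}=H_{i,k}\theta+w_{i,k}.
\]
Here $\theta\in\R^n$ is unknown, $H_{i,k}\in\R^{m_i\times n}$ is a given matrix, and
$w_{i,k}$ is noise. Let $\cF^w_k$ be generated by the noises of all sensors up to
time $k$.

\begin{assumption}\label{as:H}
There are constants $\bar H,\delta>0$ and an integer $p\ge1$ such that
$\norm{H_{i,k}}\le\bar H$ for all $i,k$, and
\[
\frac1p\sum_{t=k}^{k+p-1}\sum_{i=1}^N H_{i,t}^\top H_{i,t}\ge\delta I,\qquad k\ge1 .
\]
\end{assumption}

\begin{assumption}\label{as:w}
The noises satisfy $\E[w_{i,k}\mid\cF^w_{k-1}]=0$ and, for some $\rho>2$,
$\sup_{i,k}\E[\norm{w_{i,k}}^\rho\mid\cF^w_{k-1}]<\infty$ a.s.
\end{assumption}

\begin{assumption}\label{as:G}
The graph is connected, that is, $\lambda_2>0$.
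\end{assumption}

\begin{definition}
Let $\zeta_{ij}(t)$ count the bits sent from $i$ to $j$ at time $t$. The local average
data rate is $B_{ij}(k)=\frac1k\sum_{t=1}^k\zeta_{ij}(t)$. The global average data rate
$B(k)$ is the mean of $B_{ij}(k)$ over $(i,j)\in\cE$.
\end{definition}

\section{Averaged system construction}\label{sec:avg}

This section recalls the algorithm and then transforms its error into a recursion that
can be studied one step at a time.

\subsection{The SC-based algorithm \cite{KLZZ}}
Fix initial estimates $\hat\theta_{i,0}\in\R^n$ and step-sizes $\beta_{i,k}>0$. For each
edge fix $\nu_{ij}\ge0$, $b_{ij}>0$ and step-sizes $\alpha_{ij,k}>0$, all symmetric in
$i$ and $j$. Let $\varphi_k$ run cyclically through the standard basis of $\R^n$, and
put $C_{ij,k}=\nu_{ij}b_{ij}\ln k$.

At time $k$, sensor $i$ computes $x_{i,k}=\varphi_k^\top\hat\theta_{i,k-1}$ and draws a
dither $d_{i,k}$ with density $\frac12e^{-|x|}$ and distribution function $F$. Its
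neighbor $j$ records
\[
\hat s_{ij,k}=\begin{cases}
1,& x_{i,k}+b_{ij}d_{i,k}>C_{ij,k},\\
-1,& x_{i,k}+b_{ij}d_{i,k}<-C_{ij,k},\\
0,&\text{otherwise}.
\end{cases}
\]
The value $0$ means that nothing is sent, so $\zeta_{ij}(k)=\hat s_{ij,k}^2$. The
estimates are updated by
\begin{equation}\label{eq:alg}
\begin{split}
\hat\theta_{i,k}=\hat\theta_{i,k-1}
&+\varphi_k\sum_{j\in\cN_i}\alpha_{ij,k}a_{ij}\bigl(\hat s_{ji,k}-G_{ij,k}(x_{i,k})\bigr)\\
&+\beta_{i,k}H_{i,k}^\top\bigl(y_{i,k}-H_{i,k}\hat\theta_{i,k-1}\bigr),
\end{split}
\end{equation}
where $G_{ij,k}(x)=F((x-C_{ij,k})/b_{ij})-F((-x-C_{ij,k})/b_{ij})$.

\begin{assumption}\label{as:d}
The dithers are mutually independent, and the family $\{d_{i,k}\}$ is independent of the
family $\{w_{i,k}\}$.
\end{assumption}

Assumptions~\ref{as:H}--\ref{as:G} and~\ref{as:d} are in force from now on. Let $\cF_k$
be generated by all noises and dithers up to time $k$. By independence,
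Assumption~\ref{as:w} also holds with $\cF_{k-1}$ in place of $\cF^w_{k-1}$. Since the
dither is symmetric and $\mathbb P(|d_{i,k}|>u)\le e^{-u}$ for every real $u$,
\begin{equation}\label{eq:s}
\E_{k-1}\hat s_{ij,k}=G_{ij,k}(x_{i,k}),\qquad
\E_{k-1}\hat s_{ij,k}^2\le e^{|x_{i,k}|/b_{ij}}\,k^{-\nu_{ij}} .
\end{equation}

\subsection{The averaged error system}
Put $\tilde\theta_{i,k}=\hat\theta_{i,k}-\theta$ and $X_k=\col\{\tilde\theta_{i,k}\}$.
Define the predictable slope
$g_{ij,k}=g_{ji,k}=\int_0^1G'_{ij,k}(ux_{i,k}+(1-u)x_{j,k})\,du$, so that
\[
G_{ij,k}(x_{j,k})-G_{ij,k}(x_{i,k})=g_{ij,k}(x_{j,k}-x_{i,k}).
\]
We have
$G'_{ij,k}(x)=(e^{-|x-C_{ij,k}|/b_{ij}}+e^{-|x+C_{ij,k}|/b_{ij}})/(2b_{ij})$ and
$|x_{i,k}|\le\norm\theta_1+\norm{X_{k-1}}$. Hence
\begin{equation}\label{eq:g}
\frac{e^{-(\norm\theta_1+\norm{X_{k-1}})/b_{ij}}}{b_{ij}k^{\nu_{ij}}}
\le g_{ij,k}\le\frac1{b_{ij}} .
\end{equation}
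The update \eqref{eq:alg} now reads
\begin{equation}\label{eq:X}
X_k=(I-A_k)X_{k-1}+W_k ,
\end{equation}
where the predictable symmetric matrix $A_k$ and the noise $W_k$ are given by
\begin{align*}
v^\top A_kv&=\sum_{i=1}^N\beta_{i,k}\norm{H_{i,k}v_i}^2
+\frac12\sum_{(i,j)\in\cE}\alpha_{ij,k}g_{ij,k}a_{ij}
\bigl(\varphi_k^\top(v_i-v_j)\bigr)^2,\qquad v=\col\{v_i\},\\
W_k&=\col\Bigl\{\beta_{i,k}H_{i,k}^\top w_{i,k}
+\varphi_k\sum_{j\in\cN_i}\alpha_{ij,k}a_{ij}
\bigl(\hat s_{ji,k}-\E_{k-1}\hat s_{ji,k}\bigr)\Bigr\}.
\end{align*}
If $\sigma_k$ is the largest step-size at time $k$, then
\begin{equation}\label{eq:size}
0\le A_k\le K\sigma_kI,\qquad \E_{k-1}W_k=0,\qquad
\norm{W_k}\le K\sigma_k\Bigl(1+\sum_i\norm{w_{i,k}}\Bigr).
\end{equation}

Let $T=np$. For $k\ge T$ define
\[
\bar A_k=\frac1T\sum_{l=0}^{T-1}A_{k-l},\qquad
D_k=\sum_{l=0}^{T-1}\frac{T-1-l}{T}\,A_{k-l},\qquad
Y_k=(I+D_k)X_k .
\]
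Since $0\le D_k$, we have $\norm{X_k}\le\norm{Y_k}$, so it is enough to bound $Y_k$.
The matrix $A_k$ may be singular, but Lemma~\ref{lem:gap} shows that
$\bar A_k\ge\mu_kI$, where
\begin{equation}\label{eq:mu}
\mu_k=\frac\delta N\Bigl(\frac1{\underline\beta_k}
+\frac{2n\bar H^2}{\lambda_2\kappa_k}\Bigr)^{-1},\qquad
\underline\beta_k=\min_{\substack{i\in\cV\\k-T<t\le k}}\beta_{i,t},\qquad
\kappa_k=\min_{\substack{(i,j)\in\cE\\k-T<t\le k}}\alpha_{ij,t}g_{ij,t}.
\end{equation}

\begin{proposition}\label{prop:avg}
Suppose $\sum_k\sigma_k^2<\infty$. Then, for $k>T$,
\begin{equation}\label{eq:Y}
Y_k=\Gamma_kY_{k-1}+W'_k,\qquad \norm{\Gamma_k}^2\le1-2\mu_k+\epsilon_k .
\end{equation}
Here $\Gamma_k$ and $\mu_k$ are predictable, $\E_{k-1}W'_k=0$,
$\norm{W'_k}\le K\norm{W_k}$, and $\epsilon_k=K\sum_{l=0}^T\sigma_{k-l}^2$ is
deterministic and summable.
\end{proposition}

\begin{proof}
The weights in $D_k$ are chosen so that $D_k-D_{k-1}=A_k-\bar A_k$. Therefore
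\begin{equation}\label{eq:id}
(I+D_k)(I-A_k)=(I-\bar A_k)(I+D_{k-1})+\bar A_kD_{k-1}-D_kA_k .
\end{equation}
Multiplying \eqref{eq:X} by the bounded predictable matrix $I+D_k$ gives the recursion,
with $W'_k=(I+D_k)W_k$ and
\[
\Gamma_k=I-\bar A_k+(\bar A_kD_{k-1}-D_kA_k)(I+D_{k-1})^{-1}.
\]
The inverse has norm at most $1$. By \eqref{eq:size}, both the last term and
$\bar A_k^2$ have norm at most $K\sum_{l=0}^T\sigma_{k-l}^2$. As $\sigma_k$ is bounded,
it follows that
$\Gamma_k^\top\Gamma_k\le I-2\bar A_k+\epsilon_kI\le(1-2\mu_k+\epsilon_k)I$.
\end{proof}

\begin{remark}
The window looks backward, which keeps $D_k$ predictable although the gains depend on
the estimates. The remainder in \eqref{eq:id} is quadratic in the step-sizes, so it is
summable even when they decay at different orders.
\end{remark}

\section{Convergence analysis}\label{sec:conv}

All results of this section come from \eqref{eq:Y}. Subsection~\ref{ss:conv} treats
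general step-sizes, and Subsection~\ref{ss:rate} treats polynomial ones.

\subsection{Convergence}\label{ss:conv}

We begin with \cite[Theorem 4.1]{KLZZ}.

\begin{theorem}\label{thm:as}
Assume that
\begin{enumerate}
\item[i)] $\sum_k\alpha_{ij,k}^2<\infty$ and $\alpha_{ij,k+1}=O(\alpha_{ij,k})$ for each
$(i,j)\in\cE$;
\item[ii)] $\sum_k\beta_{i,k}^2<\infty$ and $\beta_{i,k+1}=O(\beta_{i,k})$ for each
$i\in\cV$;
\item[iii)] $\sum_kz_k=\infty$, where $z_k$ is the least of the numbers
$\alpha_{ij,k}k^{-\nu_{ij}}$, $(i,j)\in\cE$, and $\beta_{i,k}$, $i\in\cV$.
\end{enumerate}
Then $\hat\theta_{i,k}\to\theta$ a.s.\ for every $i$.
\end{theorem}

\begin{proof}
By \eqref{eq:Y},
\[
\E_{k-1}\norm{Y_k}^2\le(1+\epsilon_k)\norm{Y_{k-1}}^2-2\mu_k\norm{Y_{k-1}}^2
+\E_{k-1}\norm{W'_k}^2 .
\]
The last term is $O(\sigma_k^2)$ by \eqref{eq:size} and Assumption~\ref{as:w}. By the
Robbins--Siegmund theorem (Lemma~\ref{lem:RS}), $\norm{Y_k}$ has a finite limit and
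$\sum_k\mu_k\norm{Y_{k-1}}^2<\infty$.

In particular $X_k$ is bounded, so \eqref{eq:g} gives
$z_t=O(\alpha_{ij,t}g_{ij,t})$ on every edge. By i) and ii), $z_{t+1}\le Kz_t$, and thus
$z_k\le K\min_{k-T<t\le k}z_t$. Hence $z_k=O(\mu_k)$ by \eqref{eq:mu}, and iii) yields
\begin{equation}\label{eq:div}
\sum_k\mu_k=\infty\quad\text{a.s.}
\end{equation}
The limit of $\norm{Y_k}$ must therefore be $0$.
\end{proof}

The next result is \cite[Theorem 4.5]{KLZZ}, with its moment requirement made explicit.

\begin{theorem}\label{thm:ms}
Assume i)--iii) of Theorem~\ref{thm:as} and $\sup_{i,k}\E\norm{w_{i,k}}^2<\infty$. Then
$\E\norm{\tilde\theta_{i,k}}^2\to0$ for every $i$.
\end{theorem}

\begin{proof}
Now $\E\norm{W'_k}^2\le K\sigma_k^2$, and each $Y_k$ is square integrable by
\eqref{eq:X} and \eqref{eq:size}. Fix $m\ge T$ and write
$Y_k=\Gamma_k\cdots\Gamma_{m+1}Y_m+Z_k$, where $Z_m=0$ and $Z_k=\Gamma_kZ_{k-1}+W'_k$.
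By \eqref{eq:Y},
\[
\norm{\Gamma_k\cdots\Gamma_{m+1}}^2\le K\exp\Bigl(-2\sum_{t=m+1}^k\mu_t\Bigr),\qquad
\E\norm{Z_k}^2\le(1+\epsilon_k)\E\norm{Z_{k-1}}^2+K\sigma_k^2 .
\]
The first bound, \eqref{eq:div} and dominated convergence show that
$\Gamma_k\cdots\Gamma_{m+1}Y_m\to0$ in mean square. The second gives
$\E\norm{Z_k}^2\le K\sum_{t>m}\sigma_t^2$, with $K$ independent of $m$. Thus
$\limsup_k\E\norm{Y_k}^2\le K\sum_{t>m}\sigma_t^2$. Let $m\to\infty$.
\end{proof}

\begin{remark}\label{rem:moment}
The moment condition is automatic if the bound in Assumption~\ref{as:w} is
deterministic. The proof in \cite{KLZZ} uses more, namely bounded unconditional moments
of order $\min\{\rho,4\}$. A bound that is only a.s.\ finite does not suffice. To see
this, take scalar observations, independent standard normal variables
$\omega_1,\omega_2,\dots$, and set $w_{i,1}=\omega_1$ and
$w_{i,k}=e^{\omega_1^2/4}\omega_k$ for $k\ge2$. Then Assumption~\ref{as:w} holds, but
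$\E\norm{\tilde\theta_{i,k}}^2\ge\beta_{i,k}^2\norm{H_{i,k}}^2\,\E e^{\omega_1^2/2}
=\infty$ whenever $k\ge2$ and $H_{i,k}\ne0$.
\end{remark}

\begin{remark}
Both proofs above remain valid with $\rho=2$ in Assumption~\ref{as:w}.
\end{remark}

\subsection{Convergence rate}\label{ss:rate}

The following theorem contains \cite[Theorem 4.8]{KLZZ}.

\begin{theorem}\label{thm:rate}
Let $\alpha_{ij,k}=\alpha_{ij,1}k^{-\gamma_{ij}}$ and $\beta_{i,k}=\beta_{i,1}k^{-1}$,
where $\frac12<\gamma_{ij}\le1-\nu_{ij}$. Put
$\cE'=\{(i,j)\in\cE:\nu_{ij}+\gamma_{ij}=1\}$ and
\[
h=\min_{(i,j)\in\cE}\Bigl(\frac{\nu_{ij}}2+\gamma_{ij}\Bigr),\qquad
R=\max_{(i,j)\in\cE'}\frac{b_{ij}e^{\norm\theta_1/b_{ij}}}{\alpha_{ij,1}},\qquad
a=\frac\delta N\Bigl(\frac1{\min_i\beta_{i,1}}+\frac{2n\bar H^2R}{\lambda_2}\Bigr)^{-1},
\]
with $R=0$ if $\cE'$ is empty. Then, almost surely,
\[
\tilde\theta_{i,k}=\begin{cases}
O(k^{-a}),&\text{if }a<h-\frac12;\\[2pt]
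O\bigl((\ln k)^q/k^{h-1/2}\bigr)\text{ for every }q>\frac12,&\text{if }a=h-\frac12;\\[2pt]
O\bigl((\ln k)^q/k^{h-1/2}\bigr)\text{ for every }q>\frac1\rho,&\text{if }a>h-\frac12.
\end{cases}
\]
\end{theorem}

\begin{proof}
For $0<\tau\le\min\{a,h-\frac12\}$, the vector $U_k=k^\tau Y_k$ satisfies
\[
U_k=M_kU_{k-1}+\xi_k,\qquad M_k=\Bigl(\frac k{k-1}\Bigr)^\tau\Gamma_k,\qquad
\xi_k=k^\tau W'_k .
\]
We bound $M_k$ and $\xi_k$ and then apply Lemma~\ref{lem:rate}.

By Theorem~\ref{thm:as}, $\chi_k=\max_{k-T\le t<k}\norm{X_t}$ tends to $0$. Choose
$\eta>0$ with $\eta\le2\gamma_{ij}-1$ on $\cE$ and $\eta\le1-\nu_{ij}-\gamma_{ij}$ on
$\cE\setminus\cE'$. Then $\eta\le1$ and $\epsilon_k=O(k^{-1-\eta})$. By \eqref{eq:g},
\[
\frac1{k\kappa_k}\le\max_{(i,j)\in\cE}
\frac{b_{ij}e^{(\norm\theta_1+\chi_k)/b_{ij}}}{\alpha_{ij,1}k^{1-\nu_{ij}-\gamma_{ij}}}
\le R+O(\chi_k+k^{-\eta}).
\]
Since $k\underline\beta_k=\min_i\beta_{i,1}$, \eqref{eq:mu} gives
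$k\mu_k\ge a-O(\chi_k+k^{-\eta})$. Consequently
\begin{equation}\label{eq:M}
\norm{M_k}^2\le1-\frac{2(a-\tau)}k+O\Bigl(\frac{\chi_k+k^{-\eta}}k\Bigr).
\end{equation}

Next, $\hat s_{ji,k}-\E_{k-1}\hat s_{ji,k}$ is bounded by $2$ and has conditional
variance $O(k^{-\nu_{ij}})$ by \eqref{eq:s}. So for $r\in\{2,\rho\}$ we have
$\E_{k-1}\norm{W'_k}^r=O(k^{-r}+\sum_{(i,j)\in\cE}k^{-r\gamma_{ij}-\nu_{ij}})$. Using
$h\le1$, $h\le\gamma_{ij}+\nu_{ij}/2$ and $r\ge2$, we obtain
\begin{equation}\label{eq:xi}
\E_{k-1}\norm{k^{h-1/2}W'_k}^r
=O\Bigl(k^{-r/2}+\sum_{(i,j)\in\cE}k^{-r(1-\nu_{ij})/2-\nu_{ij}}\Bigr)=O(1/k).
\end{equation}

First take any $\tau$ with $0<\tau<\min\{a,h-\frac12\}$. Then $\norm{M_k}\le1$ for large
$k$ by \eqref{eq:M}, and $\sum_k\E_{k-1}\norm{\xi_k}^2<\infty$ by \eqref{eq:xi}. Part a)
of Lemma~\ref{lem:rate} gives $\chi_k=O(k^{-\tau})$. The last term of \eqref{eq:M} is
therefore summable.

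Now take $\tau=\min\{a,h-\frac12\}$. By \eqref{eq:M} and \eqref{eq:xi}, parts a), b) and
c) of Lemma~\ref{lem:rate} apply in the first, second and third case, respectively.
Since $\norm{X_k}\le k^{-\tau}\norm{U_k}$, they give the stated bounds.
\end{proof}

\begin{remark}
The numbers $h$ and $a$ equal those of \cite{KLZZ}; the convention $R=0$ merges the two
formulas given there for $a$. The rates of \cite{KLZZ} correspond to $q=1$ in the second
case and $q=\frac12$ in the third.
\end{remark}

\begin{remark}
Lemma A.4 of \cite{KLZZ} assumes $\E_{k-1}\norm{W_k}^\rho=O(k^{-\rho h})$. If all edges
share the exponents $\gamma$ and $\nu>0$, the $\rho$th conditional moment of the
communication noise has the larger order $k^{-\rho\gamma-\nu}$. The proof above needs
only \eqref{eq:xi}, which does hold in that case.
\end{remark}

\section{Communication cost}\label{sec:cost}

Lemma~\ref{lem:rate} also yields the data rate bounds of \cite[Section 5]{KLZZ}.

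\begin{theorem}\label{thm:bit}
Assume i)--iii) of Theorem~\ref{thm:as}. Then, almost surely,
$B_{ij}(k)=O(k^{-\nu_{ij}})$ and $B(k)=O(k^{-\underline\nu})$, where
$\underline\nu=\min_{(i,j)\in\cE}\nu_{ij}$. If $\nu_{ij}=0$, then $B_{ij}(k)=1$ a.s. In
the third case of Theorem~\ref{thm:rate},
\[
B_{ij}(k)\le\frac{e^{\norm\theta_1/b_{ij}}}{(1-\nu_{ij})k^{\nu_{ij}}}
+O\Bigl(\frac{\sqrt{\ln k}}{k^{h-1/2+\nu_{ij}}}\Bigr)\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Fix an edge and write $\nu=\nu_{ij}$. If $\nu=0$, the threshold is $0$ and a bit is sent
at every step. In general $\nu\le\frac12$, since otherwise i) and the Cauchy--Schwarz
inequality contradict iii). Put
\[
U_k=k^{-(1-\nu)/2}\sum_{t=1}^k\bigl(\zeta_{ij}(t)-\E_{t-1}\zeta_{ij}(t)\bigr).
\]
Then $U_k=M_kU_{k-1}+\xi_k$, with $M_k^2=(1-1/k)^{1-\nu}\le1-(1-\nu)/k$,
$\E_{k-1}\xi_k=0$ and $|\xi_k|\le1$. By \eqref{eq:s} and the boundedness of $X_k$,
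$\E_{k-1}\xi_k^2=O(1/k)$. Part c) of Lemma~\ref{lem:rate} gives $U_k=O(\sqrt{\ln k})$.
Summing the second relation in \eqref{eq:s}, we find
\[
kB_{ij}(k)\le\frac{e^{\norm\theta_1/b_{ij}}k^{1-\nu}}{1-\nu}
+O\Bigl(\sum_{t=1}^kt^{-\nu}\norm{X_{t-1}}\Bigr)
+O\bigl(k^{(1-\nu)/2}\sqrt{\ln k}\bigr).
\]
The right side is $O(k^{1-\nu})$, which proves the bounds on $B_{ij}(k)$ and $B(k)$. In
the third case of Theorem~\ref{thm:rate}, $X_k=O(k^{1/2-h}\sqrt{\ln k})$ and
$h\le1-\nu/2$. Thus $\frac32-h-\nu\ge\frac{1-\nu}2>0$, and both remainders are
$O(k^{3/2-h-\nu}\sqrt{\ln k})$.
\end{proof}

\section{Trade-off between convergence rate and communication cost}\label{sec:trade}

It remains to choose the step-sizes for given trigger coefficients, which is done as in
\cite[Section 6]{KLZZ}.

\begin{theorem}
Suppose $\bar\nu=\max_{(i,j)\in\cE}\nu_{ij}<\frac12$. The step-sizes can be chosen so
that, almost surely and for every $q>1/\rho$,
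\[
\tilde\theta_{i,k}=O\bigl((\ln k)^q/k^{(1-\bar\nu)/2}\bigr),\qquad
B_{ij}(k)=O(k^{-\nu_{ij}}).
\]
\end{theorem}

\begin{proof}
Take $\gamma_{ij}=1-\nu_{ij}$, so that $h=1-\bar\nu/2$. Multiplying all $\alpha_{ij,1}$
and $\beta_{i,1}$ by a common factor multiplies $a$ by that factor. We may therefore
arrange $a>h-\frac12$ and apply Theorems~\ref{thm:rate} and~\ref{thm:bit}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The identity \eqref{eq:id} converts excitation over a window into a bound on each single
step. With it, the convergence results of \cite{KLZZ} follow from the Robbins--Siegmund
theorem and elementary estimates.

Two questions are left open. The bound $A_k\ge0$ uses the symmetry of the graph, and we
do not know how to replace it for directed graphs with state-dependent gains. It would
also be of interest to decide whether the logarithmic factor in the third case of
Theorem~\ref{thm:rate} can be lowered to $\sqrt{\ln\ln k}$.

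\appendix
\section{Lemmas}\label{app}

\begin{lemma}[Robbins and Siegmund {\cite[Theorem 1]{RS}}]\label{lem:RS}
Let $V_k$ be adapted and let $\epsilon_k,u_k,c_k$ be predictable, all finite and
nonnegative. Suppose that
\[
\E_{k-1}V_k\le(1+\epsilon_k)V_{k-1}-c_k+u_k,\qquad
\sum_k(\epsilon_k+u_k)<\infty\quad\text{a.s.}
\]
Then, almost surely, $V_k$ has a finite limit and $\sum_kc_k<\infty$.
\end{lemma}

\begin{remark}\label{rem:RS}
The sequences $\epsilon_k$ and $u_k$ need not be predictable. Both can be replaced by
$(\E_{k-1}V_k-V_{k-1}+c_k)^+/(1+V_{k-1})$, which is predictable and at most
$\epsilon_k+u_k$. Path-dependent constants are therefore allowed. For the same reason,
if every $\E_{k-1}V_k$ is finite, the inequality is needed only from a path-dependent
time on.
\end{remark}

\begin{lemma}\label{lem:gap}
For $k\ge T$ and $\mu_k$ as in \eqref{eq:mu}, $\bar A_k\ge\mu_kI$.
\end{lemma}

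\begin{proof}
Write $v=\col\{v_i\}=u+v'$, where every block of $u$ equals $\frac1N\sum_iv_i$. Then
$u\perp v'$. Define a seminorm by
$|v|_H^2=\frac1T\sum_{t=k-T+1}^k\sum_i\norm{H_{i,t}v_i}^2$. Each basis vector occurs $p$
times among the $\varphi_t$ of the window, so with $\ell=\lambda_2\kappa_k/n$,
\[
\Psi:=v^\top\bar A_kv\ge\underline\beta_k|v|_H^2+\ell\norm{v'}^2 .
\]
Assumption~\ref{as:H} gives $|u|_H^2\ge\frac\delta N\norm u^2$,
$|v'|_H\le\bar H\norm{v'}$ and $\frac\delta N\le\bar H^2$. By the triangle and
Cauchy--Schwarz inequalities,
\[
\frac\delta N\norm v^2\le\bigl(|v|_H+\bar H\norm{v'}\bigr)^2+\bar H^2\norm{v'}^2
\le\Bigl(\frac1{\underline\beta_k}+\frac{\bar H^2}\ell\Bigr)\Psi
+\frac{\bar H^2}\ell\Psi .
\]
This is $\Psi\ge\mu_k\norm v^2$.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $U_k=M_kU_{k-1}+\xi_k$ be an adapted sequence of vectors, where $M_k$ is
predictable, $\E_{k-1}\xi_k=0$ and $\sum_k(\norm{M_k}^2-1)^+<\infty$. All hypotheses and
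conclusions are meant almost surely.
\begin{enumerate}
\item[a)] If $\sum_k\E_{k-1}\norm{\xi_k}^2<\infty$, then $U_k=O(1)$.
\item[b)] If $\E_{k-1}\norm{\xi_k}^2=O(1/k)$, then $U_k=O((\ln k)^q)$ for every $q>1/2$.
\item[c)] If $\E_{k-1}(\norm{\xi_k}^2+\norm{\xi_k}^\rho)=O(1/k)$ with $\rho>2$, and
$\limsup_kk(\norm{M_k}^2-1)<0$, then $U_k=O((\ln k)^q)$ for every $q>1/\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E_{k-1}\norm{U_k}^2\le\norm{M_k}^2\norm{U_{k-1}}^2+\E_{k-1}\norm{\xi_k}^2$.
For a), apply Lemma~\ref{lem:RS} to $\norm{U_k}^2$. For b), apply it to
$\norm{U_k}^2/(\ln k)^{2q}$, using that $\ln k$ increases and
$\sum_k1/(k(\ln k)^{2q})<\infty$.

For c), the Hessian of $\norm x^\rho$ has norm $\rho(\rho-1)\norm x^{\rho-2}$, so
Taylor's formula gives
\[
\norm{x+\xi}^\rho\le\norm x^\rho+\rho\norm x^{\rho-2}x^\top\xi
+K\bigl(\norm x^{\rho-2}\norm\xi^2+\norm\xi^\rho\bigr).
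\]
Take $x=M_kU_{k-1}$ and $\xi=\xi_k$. The linear term has conditional mean zero. There
are path-dependent $c,C>0$ such that, for large $k$,
$\norm{M_k}^\rho\le\norm{M_k}^2\le1-c/k$ and hence
\[
\E_{k-1}\norm{U_k}^\rho\le\norm{U_{k-1}}^\rho
+\frac{-c\norm{U_{k-1}}^\rho+C\norm{U_{k-1}}^{\rho-2}+C}{k}
\le\norm{U_{k-1}}^\rho+O(1/k).
\]
The last step holds because $-ct^\rho+Ct^{\rho-2}$ is bounded above on $t\ge0$. Since
$\rho q>1$, Lemma~\ref{lem:RS} and Remark~\ref{rem:RS} apply to
$\norm{U_k}^\rho/(\ln k)^{\rho q}$ and show that it is bounded.
\end{proof}

\end{document}
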